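# The Limits of Likelihood-Based Sampling: Intrinsic Dimension and Cost in Linear Gaussian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $q$ likelihood values, importance sampling approximates a posterior with mean square error at most $4\rho/q$. In linear Gaussian inverse problems $\rho$ is typically at least exponential in the effective dimension. We determine how far this can be improved by any method that sees the problem only through exact likelihood values. Suppose that the data come from the model and that the eigenvalues of the prior-preconditioned Hessian are bounded by $\ell_1\ge\ell_2\ge\cdots$, with $\ell_1\ge1$. In the worst case over such problems and over all finite dimensions, a small root mean square error $\varepsilon$ on bounded test functions requires a constant times

$$D=\sum_j\min\{\varepsilon^{-2}\ell_j,\ \varepsilon^{-2}\sqrt{\ell_j},\ \varepsilon^{-2}+j\}$$

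evaluations, and $D^{1+o(1)}$ evaluations suffice. For polynomially decaying spectra the cost has a phase transition at decay exponent two. Beyond it, the cost at fixed accuracy is a superlinear power of the effective dimension.

## 1. Introduction

### 1.1 Our Purpose

Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1] relate the cost of importance sampling to the intrinsic dimension of an inverse problem. After whitening the prior and the noise, their problem is

$$y=Su^\dagger+\eta,\qquad u^\dagger\sim\pi=N(0,I_d),\quad \eta\sim N(0,I). \tag{1.1}$$

Let $A=S^TS$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The posterior is $\mu=N(\mathsf m,\mathsf C)$, with $\mathsf C=(I+A)^{-1}$ and $\mathsf m=\mathsf CS^Ty$. Its unnormalized density with respect to the prior is

$$g(u)=\exp\big(-\tfrac12|Su|^2+\langle y,Su\rangle\big).$$

Theorem 2.1 of [1] bounds the mean square error of importance sampling with $q$ particles by $4\rho/q$, where $\rho=\pi(g^2)/\pi(g)^2$. The size of $\rho$ is then linked to two intrinsic dimensions,

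$$\tau=\sum_j\lambda_j,\qquad \mathsf{efd}=\sum_j\frac{\lambda_j}{1+\lambda_j}.$$

These results concern one algorithm. Tempered sequential Monte Carlo and the preconditioned Crank–Nicolson (pCN) chain use the same resource, values of $g$, and choose adaptively where to spend it. We ask what the best use of this resource can achieve in the error metric of [1], and which function of the spectrum measures the cost.

### 1.2 Organization of the Paper and Main Contributions

Section 2 states the main theorem, section 3 gives the lower bounds, and section 4 constructs a method that nearly attains them. All proofs are in the Supplementary Material. Throughout, errors are averaged over data from (1.1), arithmetic is exact, and only evaluations of $g$ are counted.

- Theorem 2.2 determines the worst-case, dimension-independent cost up to a subpolynomial factor. It covers every eigenvalue bound with $\ell_1\ge1$ and every accuracy below a universal threshold.
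- Proposition 3.1 shows that no method can replace $\rho$ by less than a constant times $\mathsf{efd}$ uniformly in the dimension. This remains true if the method sees $y$ and the whole vector $Su$.
- Proposition 3.2 gives a second obstruction, which neither $\tau$ nor $\mathsf{efd}$ measures. It produces a new phase transition in the spectral cascade of [1] (Corollary 2.3).

### 1.3 Literature Review

Necessary sample sizes for importance sampling itself are studied in [6, 14]. Dimension-free spectral gaps for pCN are given in [3], and moment errors of ensemble Kalman updates in [2]. Each of these works concerns a specified algorithm.

For arbitrary algorithms, Vence-Nogueira [17] finds the dimension-free cost $\Theta(Le^{L^2/8})$ of one sample when $\log g$ is only known to be $L$-Lipschitz. Gaussian sampling from gradient queries is treated in [7, 19], in terms of dimension and condition number.

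The closest results concern the minimization of a quadratic from its values. Dorn et al. [10] prove a lower bound of order $d\min\{d,\sqrt\kappa\}$ at condition number $\kappa$, and we build on their method. Yue et al. [18] state an upper bound in terms of the sum of the square roots of the Hessian eigenvalues. For the Hessian $I+A$ that sum is at least $d$. Neither result gives a dimension-free cost, or the cost of approximating a measure to accuracy $\varepsilon$.

### 1.4 Notation

The letters $c,C$ denote positive universal constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if both directions hold. For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm, and $\le$ is the semidefinite order. We put $|x|_H^2=x^THx$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Symbols introduced in a proof are local to it.

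## 2. Intrinsic Dimension and Minimal Cost

### 2.1 General Setting

A *method with budget* $q$ evaluates $g$ at no more than $q$ points of $\mathbb R^d$. Each point may depend measurably on earlier values and on a random seed. The method returns a probability measure $\nu$, which need not be supported on the evaluated points. As in [1], its error is

$$\operatorname{dist}(\nu,\mu)^2=\sup_{|\phi|\le1}\mathbb E\big[(\nu(\phi)-\mu(\phi))^2\,\big|\,y\big].$$

Let $\ell=(\ell_j)_{j\ge1}$ be nonnegative and nonincreasing. We call $S$ *admissible* if $\lambda_j\le\ell_j$ for all $j\le d$. The data dimension is arbitrary but finite. Put $\mathsf{efd}(\ell)=\sum_j\ell_j/(1+\ell_j)$.

**Definition 2.1.** The quantity $\mathsf{cost}(\ell,\varepsilon)$ is the least $q$ such that, in each dimension $d$, some method with budget $q$ has $\mathbb E_y\operatorname{dist}(\nu,\mu)^2\le\varepsilon^2$ for all admissible $S$. It is infinite if there is no such $q$. The method may depend on $d$, $\ell$ and $\varepsilon$.

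### 2.2 A Non-asymptotic Characterization

**Theorem 2.2.** *There is a universal $\varepsilon_0>0$ with the following property. Let $\ell_1\ge1$ and $0<\varepsilon\le\varepsilon_0$, and define*

$$D=\sum_{j\ge1}\min\{\varepsilon^{-2}\ell_j,\ \varepsilon^{-2}\sqrt{\ell_j},\ \varepsilon^{-2}+j\}. \tag{2.1}$$

*Then*

$$cD\ \le\ \mathsf{cost}(\ell,\varepsilon)\ \le\ D\exp\big(C\sqrt{\log D\,\log\log D}\big).$$

To interpret (2.1), think of $\varepsilon^{-2}$ as the number of effective samples required. A weakly informed direction costs $\ell_j$ evaluations per sample. A strongly informed direction costs $\sqrt{\ell_j}$ per sample. Alternatively, the $j$th direction can be learned once, at a price of $j$, after which it costs one evaluation per sample.

### 2.3 Large Nominal Dimension and Singular Parameter Limits

We evaluate (2.1) for the spectral jump and the spectral cascade of [1].

**Corollary 2.3.** *Let $L\ge1$, $0<\gamma\le1$ and $\varepsilon\le\varepsilon_0$. Up to constants depending on $\beta$, the following scalings hold.*

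| Eigenvalue bound | $\mathsf{efd}(\ell)$ | $D$ |
|---|---|---|
| $L\mathbf 1_{j\le k}$ | $k$ | $k\min\{\varepsilon^{-2}\sqrt L,\ \varepsilon^{-2}+k\}$ |
| $j^{-\beta}\mathbf 1_{j\le k}$, $0\le\beta<1$ | $k^{1-\beta}$ | $\varepsilon^{-2}k^{1-\beta}$ |
| $j^{-\beta}/\gamma$, $1<\beta<2$ | $\gamma^{-1/\beta}$ | $\varepsilon^{-2}\gamma^{-1/\beta}$ |
| $j^{-2}/\gamma$ | $\gamma^{-1/2}$ | $\varepsilon^{-2}\gamma^{-1/2}\big(1+\log_+(\varepsilon^2\gamma^{-1/2})\big)$ |
| $j^{-\beta}/\gamma$, $\beta>2$ | $\gamma^{-1/\beta}$ | $\varepsilon^{-2}\gamma^{-1/\beta}+(\varepsilon^4\gamma)^{-2/(\beta+2)}$ |

### 2.4 Discussion and Connection to Literature

Since $\varepsilon^{-2}\mathsf{efd}(\ell)\le D\le\varepsilon^{-2}\sum_j\ell_j$, the cost is finite exactly when $\ell$ is summable. In [1] this condition characterizes absolute continuity of the posterior with respect to the prior. In the worst case, therefore, no likelihood-based method has dimension-independent cost on a larger class of spectra than importance sampling.

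Within this class the gain is exponential, because $D\lesssim\varepsilon^{-2}\mathsf{efd}(\ell)+\mathsf{efd}(\ell)^2$. The first row of the table shows that both terms are needed.

One might hope to reduce the cost from $\rho$ to $\log\rho$. Averaging the closed form for $\rho$ in [1] over the data gives $\mathbb E\log\rho\asymp\sum_j\log(1+\lambda_j)$. In the cascade with $\beta>1$ this is of order $\gamma^{-1/\beta}$. (The exponent $-1/\beta-\epsilon$ in Table 1 of [1] should read $-1/\beta+\epsilon$.) The hope is nearly realized for $\beta\le2$. For $\beta>2$ it fails, since the cost at fixed accuracy is at least of order $(\gamma^{-1/\beta})^{2\beta/(\beta+2)}$.

The lower bound is a worst case over admissible $S$. Particular operators can be cheaper.

## 3. Lower Bounds

There are two obstructions. The first comes from the posterior mean and the second from the posterior covariance.

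### 3.1 The Posterior Mean

**Proposition 3.1.** *If $\ell_1\ge1$ and $\varepsilon\le\varepsilon_0$, then $\mathsf{cost}(\ell,\varepsilon)\ge c\,\varepsilon^{-2}\mathsf{efd}(\ell)$. This holds even if the method is given $y$ and each evaluation returns $Su$.*

In high dimension a method can move toward $\mathsf m$ only by moving much further in directions that the data do not inform. Random bounded test functions detect this displacement.

### 3.2 The Posterior Covariance

**Proposition 3.2.** *There is a universal $C_1\ge1$ such that, for summable $\ell$ and $\varepsilon\le\varepsilon_0$,*

$$\mathsf{cost}(\ell,\varepsilon)\ge c\sum_{j:\ \min\{j,\ell_j\}\ge C_1}\min\{\varepsilon^{-2}\sqrt{\ell_j},\ j\}.$$

The hard problem has one Wishart block for each dyadic range of indices. An accurate $\nu$ must exhibit many directions of large posterior variance in every block. The next lemma limits how many can be found.

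**Lemma 3.3.** *Let $\mathcal W_i$ be finitely many independent standard $p_i\times p_i$ Wishart matrices with $n_i=p_i+1+t_i$ degrees of freedom, where $t_i\ge2$. Let $\mathcal F$ be generated by an independent seed and $q$ adaptively chosen linear functionals of the family $(\mathcal W_i)$. Put $J_i=t_i\,\mathbb E[\mathcal W_i^{-1}|\mathcal F]$. Then*

$$\sum_i n_i\,\mathbb E\operatorname{Tr}(J_i-2I)_+\le4q .$$

### 3.3 Discussion and Connection to Literature

Wishart hard instances appear in [4, 7]. For a single matrix, the inverse comparison and the trace identity behind Lemma 3.3 are due to Dorn et al. [10, Appendix A], who use them to bound $\mathbb E\|J\|$. We need several matrices with different degrees of freedom, and we retain all the large eigenvalues. We therefore give a full proof, using the $L^2$ method for matrix-valued Brascamp–Lieb inequalities [8]. The factor $\varepsilon^{-2}$ comes from the reduction in Proposition 3.2, which turns accuracy in the metric of [1] into a lower bound on a rank.

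## 4. A Nearly Optimal Method

We approximate the centred posterior by importance sampling on a sphere. We then locate it using one sample from a sharpened posterior. Finally, we count the evaluations that these steps need.

### 4.1 General Setting

Assume that $\ell$ is summable, $\ell_1\ge1$ and $S$ is admissible. Fix an integer $M\ge16$, and let $D$ be (2.1) with $\varepsilon^{-2}=M$. For a large universal constant $C_0$, put

$$\bar D=D/M\ge\max\{1,\mathsf{efd}\},\qquad n=\lceil C_0\bar D\log D\rceil,\qquad N=nM .$$

An *ensemble* of size $m$ is a matrix $X$ whose $m$ columns are independent prior draws. We write

$$W=SX,\qquad G=W^TW,\qquad H=G+\kappa I.$$

Since $\log g(Xa)=-\frac12a^TGa+\langle W^Ty,a\rangle$, three evaluations give any number $a^TGa'$, and two give any entry of $W^Ty$. We call $\kappa\in[m/2,m]$ *calibrated* if

$$|\mathbb E\operatorname{Tr}H^{-1}-1|\le8/\sqrt m .$$

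### 4.2 Importance Sampling on a Sphere

Let $\mu_0=N(0,\mathsf C)$ and $g_0=d\mu_0/d\pi\propto e^{-|Su|^2/2}$. Every unit vector $b$ gives a prior draw $Xb$, and we weight all of these draws. With $db$ the uniform probability measure on the sphere, define

$$Z_X(\phi)=\int\phi(Xb)\,g_0(Xb)\,db .$$

Then $\mathbb EZ_X(\phi)=\mu_0(\phi)$.

**Proposition 4.1.** *For an ensemble of size $m\ge\max\{12,2\,\mathsf{efd}\}$ and $|\phi|\le1$,*

$$\mathbb EZ_X(1)^2\lesssim1,\qquad \mathbb EZ_X\big(\phi-\mu_0(\phi)\big)^2\lesssim1/m .$$

In the centred problem, the analogue of $\rho$ is thus bounded by a universal constant.

### 4.3 Locating the Posterior

Let $\mu_*=N(\sqrt M\,\mathsf m,\mathsf C)$, the posterior for the data $Y=\sqrt M\,y$. If $u_*\sim\mu_*$ and $v\sim\mu_0$ are independent, then

$$M^{-1/2}u_*+(1-M^{-1})^{1/2}v\sim\mu. \tag{4.1}$$

All our particles will share one approximate draw $u_*$.

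To construct it, take an ensemble of size $N$, standard Gaussian vectors $\eta',\zeta$, and a uniform unit vector $\theta\in\mathbb R^N$, all independent. Put

$$b_0=H^{-1}\Big(W^T(Y-\eta')+\tfrac{\sqrt N}{20}\zeta\Big).$$

Fix $\chi:[0,\infty)\to[0,1]$ with $\sqrt\chi$ smooth, $\chi=1$ on $[0,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. With probability $1-\chi(|b_0|)$, declare failure and set $u_*=0$. Otherwise set

$$u_*=Xb,\qquad b=b_0+tH^{-1}\theta,\quad\text{where } t>0 \text{ is chosen so that } |b|=1. \tag{4.2}$$

**Proposition 4.2.** *If $\kappa$ is calibrated, then (4.2) satisfies*

$$\mathbb E_y\sup_\psi\mathbb E[\psi(u_*)^2\,|\,y]\lesssim1/M,$$

*where the supremum is over smooth $\psi$ with $|\psi|\le2$, $\mu_*(\psi)=0$ and $|\mathsf C^{1/2}\nabla\psi|^2\le2/M$.*

### 4.4 Computational Cost

Write $\mathcal L=\exp(C\sqrt{\log N\log\log N})$.

**Proposition 4.3.** *Take an ensemble of size $m\in\{n,N\}$ and $\kappa\in[m/400,m]$. After $O(N)$ evaluations, one can apply a certain $m\times m$ matrix $F$, or its transpose, to any vector with $m\mathcal L$ further evaluations. With probability at least $1-N^{-2}$,*

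$$\|F^THF-I\|\le N^{-10},\qquad\|H^{1/2}(FF^TH-I)\|\le N^{-8}. \tag{4.3}$$

**Theorem 4.4.** *In the setting of subsection 4.1, there is a method with budget $D\exp(C\sqrt{\log D\log\log D})$ such that $\mathbb E_y\operatorname{dist}(\nu,\mu)^2\lesssim1/M$. It needs to know only $D$ and $M$, and it evaluates $g$ only at linear combinations of prior draws.*

### 4.5 Discussion and Connection to Literature

Rotations of prior draws underlie pCN and elliptical slice sampling [13]. The vector $b_0$ is a perturbed-observation ensemble Kalman update [5]. The calibration of $\kappa$ and the projection (4.2) are what make its whole law accurate. Recursive polynomial preconditioning comes from [15], and multilevel sketched preconditioners are studied in [9]. The rejection step used for Theorem 4.4 is that of Kent, Ganeiber and Mardia [12].

## 5. Conclusions

For linear Gaussian problems accessed through exact likelihood values, (2.1) gives the worst-case, dimension-independent cost up to a subpolynomial factor. The trace $\tau$ decides whether this cost is finite. The effective dimension governs it at high accuracy. At moderate accuracy the cost can be as large as $\mathsf{efd}^2$.

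We have not removed the subpolynomial factor, and we make no claim that the method of section 4 is numerically practical. Methods with access to the adjoint $S^T$ lie outside our lower bounds.

## References

1. S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32, 2017.
2. O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. arXiv:2208.03246.
3. C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.
4. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
5. G. Burgers, P. J. van Leeuwen and G. Evensen. Analysis scheme in the ensemble Kalman filter. *Mon. Weather Rev.* 126, 1998.
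6. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
7. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
8. D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Adv. Math.* 351, 2019.
9. M. Dereziński, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.
10. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
11. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
12. J. T. Kent, A. M. Ganeiber and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.* 27, 2018.
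13. I. Murray, R. P. Adams and D. J. C. MacKay. Elliptical slice sampling. *AISTATS*, 2010.
14. D. Sanz-Alonso and Z. Wang. Bayesian update with importance sampling: required sample size. *Entropy* 23, 2021.
15. D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35, 2014.
16. S. J. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.
17. R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
18. P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.
19. H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492.

## 6. Supplementary Material

### 6.1 Gaussian Background

We use Gaussian concentration, the Gaussian logarithmic Sobolev inequality, and the following facts.

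- **(G1)** For a standard Gaussian vector and $p\ge2$, $\|f-\mathbb Ef\|_p\lesssim\sqrt p\,\||\nabla f|\|_p$.
- **(G2)** A matrix with $m$ independent $N(0,T)$ columns has norm at most $\sqrt{\operatorname{Tr}T}+\sqrt{\|T\|}(\sqrt m+x)$, except with probability $e^{-x^2/2}$ [11, Propositions 10.1 and 10.3].
- **(G3)** If $m\ge8$ and $k\le m/2$, the least singular value of a standard Gaussian $k\times m$ matrix is below $\sqrt m/(2ex)$ with probability at most $x^{-m/2}$, for $x\ge1$ [11, Proposition 10.4].
- **(G4)** For $j\le m/2$, the $j$th smallest singular value of a standard Gaussian $m\times m$ matrix exceeds $Cj/\sqrt m$ with probability at most $Ce^{-cj^2}$ [16, Theorem 1.2].

### 6.2 Proofs Section 2

**Proof of Theorem 2.2.** Let $M=\varepsilon^{-2}$. If $\min\{j,\ell_j\}<C_1$, the $j$th term of (2.1) is at most $CM\ell_j/(1+\ell_j)$. Otherwise it is at most $2M\ell_j/(1+\ell_j)+\min\{M\sqrt{\ell_j},j\}$. Propositions 3.1 and 3.2 now give the lower bound.

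For the upper bound we may assume $D<\infty$. Apply Theorem 4.4 with $\lceil C\varepsilon^{-2}\rceil$ in place of $M$. This changes $D$ by a bounded factor. ∎

**Proof of Corollary 2.3.** With $M=\varepsilon^{-2}$,

$$D\asymp M\,\mathsf{efd}(\ell)+\sum_{j:\ \ell_j\ge1}\min\{M\sqrt{\ell_j},j\}.$$

The first two rows follow directly. For the others, put $J=\gamma^{-1/\beta}$, which is the order of $\mathsf{efd}(\ell)$. If $\beta<2$, the sum is $O(MJ)$.

If $\beta\ge2$, the two entries of the minimum cross at $r=(M^2J^\beta)^{1/(\beta+2)}$. For $M\le J$ we have $r\le J$. The sum is then of order $r^2$ when $\beta>2$, and of order $MJ(1+\log(J/M))$ when $\beta=2$. For $M>J$, both the sum and $r^2$ are at most $MJ$. ∎

### 6.3 Proofs Section 3

For admissible $S$, the accuracy requirement gives $\mathbb E(\nu(\phi)-\mu(\phi))^2\le\varepsilon^2$ for all $|\phi|\le1$. This holds even when $\phi$ depends on $S$, on $y$ and on independent randomness.

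**Proof of Proposition 3.1.** Suppose that a budget $q\ge1$ suffices in every dimension. Fix $k$, and put $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_k)$ and $e_k=\sum_{j\le k}\ell_j/(1+\ell_j)\ge\frac12$. Let $S=\Lambda^{1/2}V^T$, where $V$ is a uniformly random $d\times k$ matrix with orthonormal columns. We will let $d\to\infty$.

The data are independent of $V$, and $\mathsf m=V\Lambda^{1/2}(I+\Lambda)^{-1}y$. Since $\mathbb E|\mathsf m|^2=e_k$ and $\mathbb E|\mathsf m|^4\le3e_k^2$, the Paley–Zygmund inequality gives $\mathbb P(|\mathsf m|^2\ge e_k/4)\ge3/16$.

Reveal $y$, and answer each query $x$ with $V^Tx$. We may assume that there are exactly $q$ orthonormal queries. Let $P$ project on their span, let $\mathcal F$ be the transcript, and put $\theta=\mathsf m/|\mathsf m|$. By induction, the conditional law of $V$ is invariant under rotations that fix the past queries. The answers therefore have the same law as for fixed orthonormal queries. For $d\ge2q$ and $\mathcal F$-measurable $x$, it follows that

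$$\mathbb E|P\theta|^2=q/d,\qquad\mathbb E[\langle\theta-P\theta,x\rangle^2|\mathcal F]\le2|x|^2/d. \tag{6.1}$$

Let $w(u)=ue^{-|u|^2/2d}$, so that $|w|\le\sqrt d$. For $v\sim N(0,I_d)$, the test function $\phi_v(u)=\sin(\langle v,u\rangle/\sqrt d)$ satisfies $\mathbb E_v[v\phi_v(u)]=w(u)/\sqrt d$. Bessel's inequality gives $\mathbb E|\nu(w)-\mu(w)|^2\le d\varepsilon^2$. By symmetry $\mu(w)$ lies in the range of $V$, so $\mathbb E|\mu(w)|^2\le k$. For large $d$ we get $\mathbb E|\nu(w)|^2\le4d\varepsilon^2$, and (6.1) yields

$$\mathbb E|\langle\theta,\nu(w)\rangle|\le6\varepsilon\sqrt q .$$

Let $T=K\sqrt q$ with $K\ge20$, and let $f$ be $\langle\theta,w\rangle$ clipped to $[-T,T]$. By Markov's inequality, each of the following holds with probability at least $0.99$:

$$\sqrt d\,|P\theta|\le T/2,\qquad\nu(\langle\theta-P\theta,w\rangle^2)\le200,$$

$$|\langle\theta,\nu(w)\rangle|\le30T\varepsilon,\qquad|\nu(f)-\mu(f)|\le10T\varepsilon .$$

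On the first event, $|\langle\theta,w\rangle-f|\le\langle\theta-P\theta,w\rangle^2/(2T)$. On all four, $\mu(f)\le40T\varepsilon+100/T$.

Given $y$, as $d\to\infty$, $\mu(f)$ tends to the mean of $e^{-1/2}(|\mathsf m|+\sigma\xi)$ clipped to $[-T,T]$, where $\sigma\le1$ and $\xi\sim N(0,1)$. As a function of $|\mathsf m|$, this mean is increasing, vanishes at zero, and has slope at least $\frac12$ on $[0,T]$. Since $3/16>0.04$, we conclude that

$$\tfrac13\min\{\tfrac12\sqrt{e_k},\,T\}\le40T\varepsilon+100/T .$$

Choose the universal constant $K$ so that $100/T$ is at most half the left side. For $\varepsilon<1/240$ the minimum cannot equal $T$, and so $q\gtrsim e_k/\varepsilon^2$. For small $\varepsilon_0$ this excludes a budget of one, and hence also of zero. Let $k\to\infty$. ∎

**Proof of Lemma 3.3.** Given the past, the next functional is fixed. By induction, the law of $(\mathcal W_i)$ given $\mathcal F$ lives on the positive definite part $\Omega$ of an affine subspace of codimension $q'\le q$. Its density there is proportional to

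$$e^{-U}=\prod_i(\det\mathcal W_i)^{t_i/2}e^{-\operatorname{Tr}\mathcal W_i/2}.$$

Write $\bar{\mathcal W}_i=\mathbb E[\mathcal W_i|\mathcal F]$.

*Step 1: $\bar{\mathcal W}_i\le n_iJ_i^{-1}$.* This is trivial if $\Omega$ is a point. Otherwise, by exhaustion, it suffices to prove it for the law restricted to a smooth convex domain $\Omega'$ compactly contained in $\Omega$. In this step $\mathbb E$ refers to that law, and we drop the index $i$. Derivatives $\partial_j$ are taken in orthonormal coordinates on $\Omega$, and $E_j=\partial_j\mathcal W$ is constant.

Fix $x$, and put $f=(\mathcal W^{-1}-\bar{\mathcal W}^{-1})x$. Since $\mathbb E[\mathcal Wf]=0$, the elliptic system

$$\sum_j\partial_j(e^{-U}\mathcal W\partial_j\varphi)=e^{-U}\mathcal Wf$$

has a smooth solution with zero normal derivative. Put $\alpha_j=\partial_j\varphi$ and $z=\sum_jE_j\alpha_j$. Integration by parts gives

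$$\mathcal I:=\mathbb E[f^T\mathcal Wf]=-\mathbb E\sum_k(\partial_kf)^T\mathcal W\alpha_k=\mathbb E[x^T\mathcal W^{-1}z]. \tag{6.2}$$

Differentiating the system gives a second expression for $\partial_kf$:

$$\partial_kf=e^U\mathcal W^{-1}\sum_j\partial_j(e^{-U}\mathcal W\partial_k\alpha_j)-\mathcal W^{-1}E_k\mathcal W^{-1}z-\sum_j(\partial_{jk}U)\alpha_j .$$

Insert it in (6.2), and integrate the first term by parts. The interior contribution is $\mathbb E\sum_{j,k}|\partial_{jk}\varphi|^2_{\mathcal W}\ge0$.

For the boundary contribution, let $\mathsf n$ be the outer normal and $\hat\alpha_j=\mathcal W^{1/2}\alpha_j$. Differentiating $\sum_j\mathsf n_j\alpha_j=0$ tangentially turns the boundary integrand into $\sum_{j,k}(\partial_k\mathsf n_j)\hat\alpha_j^T\hat\alpha_k$. This is nonnegative because $\Omega'$ is convex. Hence

$$\mathcal I\ge\mathbb E\Big[z^T\mathcal W^{-1}z+\sum_{j,k}(\partial_{jk}U)\,\hat\alpha_j^T\hat\alpha_k\Big].$$

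Define $T_{abc}=\sum_j(\mathcal W^{-1/2}E_j\mathcal W^{-1/2})_{ab}(\hat\alpha_j)_c$. The other blocks contribute convex terms to $U$, so the last sum is at least $\frac t2|T|^2$. Moreover $(\mathcal W^{-1/2}z)_a=\sum_bT_{abb}$, and $T$ is symmetric in $a,b$. For a unit vector $v$, the tensor $\frac12(v_a\delta_{bc}+v_b\delta_{ac})$ has squared norm $(p+1)/2$. Pairing it with $T$ gives $z^T\mathcal W^{-1}z\le\frac{p+1}2|T|^2$. Therefore

$$\mathcal I\ge\frac n{p+1}\,\mathbb E[z^T\mathcal W^{-1}z].$$

Cauchy–Schwarz in (6.2) now gives $\mathcal I\le\frac{p+1}n\,x^T\mathbb E[\mathcal W^{-1}]x$. Direct expansion gives $\mathcal I=x^T(\mathbb E[\mathcal W^{-1}]-\bar{\mathcal W}^{-1})x$. Thus $t\,\mathbb E[\mathcal W^{-1}]\le n\bar{\mathcal W}^{-1}$, which is the claim.

*Step 2: a trace identity.* The density vanishes on $\partial\Omega$ and decays exponentially. The vector field $(\mathcal W_i-\bar{\mathcal W}_i)_i$ is tangent to $\Omega$ and has divergence $\sum_ip_i(p_i+1)/2-q'$. Integrating by parts,

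$$\sum_i\operatorname{Tr}(\bar{\mathcal W}_iJ_i)=\sum_in_ip_i-2q'.$$

Put $B_i=\bar{\mathcal W}_i/n_i$. The unconditional Wishart moments give $\mathbb EB_i=\mathbb EJ_i=I$, so

$$\sum_in_i\,\mathbb E\operatorname{Tr}\big(\tfrac12(B_i+J_i)-B_iJ_i\big)\le2q .$$

Work in an eigenbasis of $J_i$. If $b$ is an eigenvalue and $a$ is the corresponding diagonal entry of $B_i$, then Step 1 gives $0<ab\le1$. Hence $\frac12(a+b)-ab$ is at least $\sqrt{ab}-ab\ge0$, and also at least $b/2-1$. Summing proves the lemma. ∎

**Proof of Proposition 3.2.** Let $M=\varepsilon^{-2}$. We use large universal constants $t_0$ and $s_0$, chosen in that order.

*The hard problem.* For $r=1,2,4,\dots$ put

$$s=\min\{\sqrt{\ell_{2r}},\,r/t_0\},\qquad t=\lfloor r/s\rfloor\ge t_0,$$

and retain the finitely many $r$ with $s\ge s_0$. For each, take an independent standard Gaussian matrix $[Z_r,\eta_r]$ of size $(r+t+2)\times(r+1)$, with Gram matrix $\mathcal W_r$. Let $S$ be block diagonal, with block $S_r=sZ_r/(4\sqrt r)$ acting on coordinates $r+1,\dots,2r$, and zero on the other coordinates. Use the last column $\eta_r$ as the noise in block $r$.

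By (G2), with probability at least $0.99$ every block has $\|S_r\|\le s$, and then $S$ is admissible. Given $u^\dagger$, each value

$$-2\log g(u)=|S(u-u^\dagger)-\eta|^2-|Su^\dagger+\eta|^2$$

is a linear functional of $(\mathcal W_r)$.

Run the method twice with independent seeds, obtaining $\nu$ and $\nu'$. Let $\mathcal F$ be generated by $u^\dagger$, the seeds and the $2q$ answers. For admissible $S$, conditional independence and the triangle inequality give

$$\mathbb E\big((\nu\otimes\nu')(\Phi)-(\mu\otimes\mu)(\Phi)\big)^2\le4\varepsilon^2,\qquad|\Phi|\le1. \tag{6.3}$$

Fix a block. Let $z(u,u')$ be the component of $u-u'$ in that block, normalized to unit length, or zero if it vanishes. Put

$$B=(\nu\otimes\nu')(zz^T),\qquad\bar B=(\mu\otimes\mu)(zz^T).$$

*The exact posterior.* Let $\Pi$ project on the eigenvectors of the $t$ smallest eigenvalues of $Z_r^TZ_r$. Complete $Z_r$ to a square Gaussian matrix, and apply interlacing and (G4) with $j=2t+2$. With probability at least $0.99$, these $t$ eigenvalues are at most $Ct^2/r$. Writing $\mathsf C_r=(I+S_r^TS_r)^{-1}$, we then have

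$$\mathsf C_r\ge c\Pi,\qquad t(Z_r^TZ_r)^{-1}\ge cs\Pi. \tag{6.4}$$

Also $\mathbb E\operatorname{Tr}(S_r^TS_r)^{-1}=16r^2/(s^2(t+1))\le16(t+1)$. Hence $\operatorname{Tr}\mathsf C_r\lesssim t$ with probability at least $0.99$.

Now $\bar B=\mathbb E_x[xx^T/|x|^2]$ for $x\sim N(0,\mathsf C_r)$. On these events,

$$\langle\bar B,\Pi\rangle\ge\frac{(\mathbb E_x|\Pi x|)^2}{\mathbb E_x|x|^2}\ge c_1,\qquad\|\bar B\|_F^2\le\|\bar B\|\lesssim\frac1t,$$

with $c_1>0$ universal. For the last inequality, work in the eigenbasis of $\mathsf C_r$. For each coordinate, $|x|^2$ is at least a constant times a $\chi^2_{t-1}$ variable independent of that coordinate.

*The approximate posterior.* For standard Gaussian $v$ and $|z|\in\{0,1\}$,

$$\mathbb E_v[(vv^T-I)\cos\langle v,z\rangle]=-e^{-1/2}zz^T.$$

Apply (6.3) to $\cos\langle v,z\rangle$ and use Bessel's inequality. For admissible $S$ this gives $\mathbb E\|B-\bar B\|_F^2\lesssim\varepsilon^2$. Apply (6.3) also to $z^T\Pi z$, and put $M_r=\min\{M,t\}$. If $\varepsilon_0$ is small, then with probability at least $0.9$ we have (6.4) together with

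$$\langle B,\Pi\rangle\ge c_1/2,\qquad\|B\|_F^2\lesssim1/M_r .$$

Obtain $\tilde B$ from $B$ by setting to zero all eigenvalues above $K/M_r$. This removes trace at most $M_r\|B\|_F^2/K$. For a large universal $K$, we therefore have $\langle\tilde B,\Pi\rangle\ge c_1/4$ on the same event.

*Conclusion.* The matrix $\tilde B$ is $\mathcal F$-measurable and has trace at most one. Pad it with a zero row and column. The leading $r\times r$ block of $\mathcal W_r^{-1}$ dominates $(Z_r^TZ_r)^{-1}$, so

$$cs\le\mathbb E\langle\tilde B,t\mathcal W_r^{-1}\rangle=\mathbb E\langle\tilde B,J_r\rangle\le2+\frac K{M_r}\,\mathbb E\operatorname{Tr}(J_r-2I)_+ .$$

Choose $s_0$ large enough to absorb the $2$. Lemma 3.3 gives

$$q\gtrsim\sum_r rsM_r\gtrsim\sum_r r\min\{M\sqrt{\ell_{2r}},\,r\}.$$

Take $C_1=\max\{4t_0s_0,s_0^2\}$. Every $j$ with $\min\{j,\ell_j\}\ge C_1$ lies in $[2r,4r)$ for a retained $r$, and the result follows. ∎

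### 6.4 Proofs Section 4

**Proof of Proposition 4.1.** Put $\bar\phi=\phi-\mu_0(\phi)$. The symmetry $b\mapsto-b$ allows us to assume that $\bar\phi$ is even. For unit vectors with $\langle b,b'\rangle=r$, the vectors $u=Xb$ and $u'=Xb'$ are standard Gaussian with correlation $r$. With $\delta_j=\lambda_j/(1+\lambda_j)$,

$$R(r):=\mathbb E[g_0(u)g_0(u')]=\prod_j(1-r^2\delta_j^2)^{-1/2}\le(1-r^2)^{-\mathsf{efd}/2}\le(1-r^2)^{-m/4}.$$

Tilt the law of $(u,u')$ by $g_0(u)g_0(u')/R(r)$. In the eigenbasis of $A$, the coordinate pairs remain independent centred Gaussians. The $j$th pair has

$$\text{correlation }\ \frac r{1+\lambda_j(1-r^2)},\qquad\text{variances }\ \frac1{1+\lambda_j}\cdot\frac{1-r^2\delta_j}{1-r^2\delta_j^2}.$$

All correlations are at most $|r|$ in modulus and $\bar\phi$ is even. The Hermite expansion therefore bounds the covariance of $\bar\phi(u)$ and $\bar\phi(u')$ by $4r^2$. For $|r|\le\frac12$, each marginal has relative entropy $O(r^4\mathsf{efd})$ with respect to $\mu_0$. By Pinsker's inequality, the squared mean of $\bar\phi(u)$ has the same bound. Thus

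$$\mathbb E[(\bar\phi g_0)(u)\,(\bar\phi g_0)(u')]\lesssim R(r)(r^2+mr^4),$$

and this is trivially true for $|r|>\frac12$. For independent uniform $b,b'$, the density of $r$ is at most $C\sqrt m(1-r^2)^{(m-3)/2}$. Integrating the two bounds proves the proposition. ∎

#### 6.4.1 Estimates for Ensembles

Let $\Lambda=SS^T$, which we may take to be diagonal, and put $\mathsf{efd}_s=\sum_j\lambda_j/(\lambda_j+s)$. At most $\sqrt{2D}$ indices attain the third entry of the minimum in (2.1). For the others, use $\ell_j/(\ell_j+s)\le\min\{\ell_j,\sqrt{\ell_j}\}/\sqrt s$. This gives

$$\mathsf{efd}_s\le\sqrt{2D}+\bar D/\sqrt s,\qquad s\ge1. \tag{6.5}$$

By increasing $C_0$ we can make $N/D$ and $n/(\bar D\log N)$ as large as we wish. The constants in the probabilistic estimates below do not depend on $C_0$.

**Lemma 6.1.** *Let $W$ have $m\ge\max\{8,4\,\mathsf{efd}_s\}$ independent $N(0,\Lambda)$ columns. Let $\omega$ be the least number with $(WW^T/m+sI)^{-1}\le\omega(\Lambda+sI)^{-1}$. Then $\|\omega\|_p\lesssim1$ for $p\le m/8$. If $W'$ is an independent matrix of the same kind with at most $m'$ columns, where $m'\ge m$, then with probability at least $1-2e^{-m/8}$,*

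$$\big\|W'^T\big(I+WW^T/(sm)\big)^{-1}W'\big\|\lesssim sm'. \tag{6.6}$$

*Proof.* Split the rows of $W$ into $W_+=\Lambda_+^{1/2}Z$, where $\lambda_j>s$, and the remainder $W_-$. The matrix $Z$ has at most $2\,\mathsf{efd}_s\le m/2$ rows, and $\operatorname{Tr}\Lambda_-\le2s\,\mathsf{efd}_s$. Let $\sigma$ be the least singular value of $Z$. For $v=(v_+,v_-)$,

$$\sigma|\Lambda_+^{1/2}v_+|\le|W^Tv|+\|W_-\||v|,\qquad v^T(\Lambda+sI)v\le|\Lambda_+^{1/2}v_+|^2+2s|v|^2.$$

Hence $\omega\le2+2(m/\sigma^2)(1+\|W_-\|^2/(sm))$. The two factors are independent, and (G2) and (G3) bound their moments. The left side of (6.6) is at most $s\omega\|(\Lambda+sI)^{-1/2}W'\|^2$. Markov's inequality and (G2) finish the proof. ∎

Now take $s=1$, $m\in\{n,N\}$ and $\kappa\in[m/2,m]$. Put

$$Q=(I+WW^T/\kappa)^{-1},\qquad\vartheta=\operatorname{Tr}(I-Q)=\operatorname{Tr}(GH^{-1}).$$

The same splitting gives $\vartheta\le2\,\mathsf{efd}+\|W_-\|_F^2/\kappa$, so $\|\vartheta\|_p\lesssim\bar D$ for $p\le m/8$. Since $\kappa\le m$ and $WH^{-2}W^T=Q(I-Q)/\kappa$,

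$$Q^{1/2}(I+\Lambda)Q^{1/2}\le\omega I,\qquad\operatorname{Tr}\big((I+\Lambda)WH^{-2}W^T\big)\le\omega\vartheta/\kappa. \tag{6.7}$$

The gradients in $X$ of $\log\det H$ and $\kappa\operatorname{Tr}H^{-1}$ are $2S^TWH^{-1}$ and $-2\kappa S^TWH^{-2}$. By (6.7), both have squared Frobenius norm at most $4\omega\vartheta/\kappa$. For $p=10\log N$, (G1) gives

$$\|f-\mathbb Ef\|_p\le C\sqrt{p\bar D/m}\le e^{-1},\qquad f\in\{\log\det H,\ \kappa\operatorname{Tr}H^{-1}\}. \tag{6.8}$$

In particular, both functions are within $1$ of their means with probability at least $1-2N^{-10}$.

#### 6.4.2 Proof of Proposition 4.2

*Step 1: failure is rare.* Averaged over the data, $Y-\eta'$ is a centred Gaussian with covariance at most $2M(I+\Lambda)$, independent of $W$. By (6.7), with $p=\log N$,

$$\big\||H^{-1}W^T(Y-\eta')|\big\|_p\le C\sqrt{pM\bar D/N}\le1/(8e). \tag{6.9}$$

The remaining part of $b_0$ has norm at most $|\zeta|/(10\sqrt N)$. Hence $\mathbb P(|b_0|>\frac14)\lesssim1/N$.

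*Step 2: the exact density.* Fix $y$, and suppose $|b_0|<1$. Compare the volume of a thin cone with apex $b_0$ with the volume of its image under $H$. This shows that, given $(X,\eta',\zeta)$, the vector $b$ has density

$$\det H\,(1-\langle b_0,b\rangle)\,|z|^{-N},\qquad z=H(b-b_0)=t\theta,$$

with respect to $db$.

For fixed $b$, write $X=ub^T+X_\perp$ with $X_\perp b=0$. Under the Gaussian law of $X$, the vector $u$ has law $\pi$ and is independent of $X_\perp$. Replace $\eta'$ by the variable $h=Y-\eta'-Su$. The Gaussian density of $\eta'$ becomes a function of $h$ times

$$\exp\big(-\tfrac12|Su|^2+\langle Y,Su\rangle\big)\,e^{-\langle h,Su\rangle}.$$

The first factor converts $\pi$ into a multiple of $\mu_*$. On success, the joint law of $u=u_*$ and $\mathsf r=(b,h,\zeta,X_\perp)$ is therefore $f_{\mathsf r}(u)\,\mu_*(du)\,\Gamma(d\mathsf r)$ for some measure $\Gamma$, where

$$f_{\mathsf r}=f^0_{\mathsf r}\,\chi(|b_0|),\qquad f^0_{\mathsf r}=e^{-\langle h,Su\rangle}|z|^{-N}\det H\,(1-\langle b_0,b\rangle).$$

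In these variables,

$$z=\kappa b-W^Th-\tfrac{\sqrt N}{20}\zeta,\qquad b_0=b-H^{-1}z .$$

On $\{|b_0|\le\frac12\}$ we have $t=|z|\ge\kappa/2$. Thus $\sqrt{f_{\mathsf r}}$ is smooth in $u$.

*Step 3: its gradient.* Hold $\mathsf r$ fixed and differentiate in a direction $\dot u=\mathsf C^{1/2}v$ with $|v|=1$. Put $w=S\dot u$ and $B=S\mathsf CS^T$, so that $B\le I$ and $\operatorname{Tr}B=\mathsf{efd}$. Then $\dot W=wb^T$, $|w|\le1$ and $|\langle h,w\rangle|\le|h|_B$. Since $\dot z=-\langle h,w\rangle b$, the derivative of $\log(e^{-\langle h,Su\rangle}|z|^{-N})$ is $\alpha\langle h,w\rangle$, where

$$\alpha=\frac{N\langle\theta,b\rangle}t-1=\big(N\theta^TH^{-1}\theta-1\big)+\frac{N\langle\theta,b_0\rangle}t.$$

Calibration will make this coefficient small. The derivative of $\log\det H$ is $2w^TWH^{-1}b$, which has modulus at most $\kappa^{-1/2}$. With $h_0=Y-\eta'-Wb_0$, we also have

$$\dot b_0=\langle h_0,w\rangle H^{-1}b+(1-\langle b_0,b\rangle)H^{-1}W^Tw .$$

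So $|\dot b_0|\le|h_0|_B/\kappa+\kappa^{-1/2}$ on $\{|b_0|\le\frac12\}$. As $\chi'^2/\chi$ is bounded,

$$\mathcal I(y):=\iint\frac{|\mathsf C^{1/2}\nabla f_{\mathsf r}|^2}{f_{\mathsf r}}\,d\mu_*\,d\Gamma\lesssim\mathbb E\Big[\mathbf 1_{|b_0|\le1/2}\Big(\alpha^2|h|_B^2+\frac{|h_0|_B^2}{N^2}+\frac1N\Big)\,\Big|\,y\Big].$$

The expectation refers to the construction (4.2) without the cutoff.

*Step 4: moments.* We now average over $y$ as well, and work on $\{|b_0|\le\frac12\}$. The function $\theta\mapsto N\theta^TH^{-1}\theta$ is $4$-Lipschitz on the sphere and has mean $\operatorname{Tr}H^{-1}$. Also $N/t\le4$, and $\theta$ is independent of $b_0$. Concentration on the sphere, (6.8) and calibration give $\|\alpha\|_4\lesssim N^{-1/2}$.

Given $W$, the vector $h_0=Q(Y-\eta')-\frac{\sqrt N}{20}WH^{-1}\zeta$ is a centred Gaussian. By (6.7), $\mathbb E[|h_0|_B^2\,|\,W]\lesssim M\omega\bar D+\omega\vartheta$. Hence $\||h_0|_B\|_4\lesssim\sqrt{M\bar D}$.

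Finally, $h=h_0-tWH^{-1}\theta$, and (6.7) gives $\||WH^{-1}\theta|\|_8\lesssim\sqrt{\bar D}/N$. Let $\Pi$ project on the kernel of $W_+$, which has dimension at least $N/2$. Then

$$\frac3{2t}\ge\theta^TH^{-1}\theta\ge\frac{|\Pi\theta|^2}{\kappa+\|W_-\|^2}.$$

Inverse moments of the beta distribution and (G2) give $\|t\|_8\lesssim N$. Therefore $\||h|_B\|_4\lesssim\sqrt{M\bar D}$, and

$$\mathbb E_y\mathcal I(y)\lesssim M\bar D/N\le1 .$$

*Step 5: conclusion.* For $\psi$ as in the statement, Gaussian concentration gives $\mu_*(e^{M\psi^2/8})\le C$. The entropy inequality and the logarithmic Sobolev inequality then give

$$M\mu_*(\psi^2f_{\mathsf r})\lesssim\mu_*(f_{\mathsf r})+\mu_*\big(|\mathsf C^{1/2}\nabla f_{\mathsf r}|^2/f_{\mathsf r}\big).$$

Integrating against $\Gamma$,

$$\mathbb E[\psi(u_*)^2|y]\lesssim(1+\mathcal I(y))/M+\mathbb P(\text{failure}\,|\,y).$$

The right side does not depend on $\psi$, and its mean is $O(1/M)$. ∎

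#### 6.4.3 Proof of Proposition 4.3

Put $n_0=\lceil\sqrt N\rceil$ and $\delta=N^{-10}$. If $m\le4n_0$, compute all of $G$ and take $F=H^{-1/2}$. Otherwise compute the leading $2n_0\times2n_0$ block of $G$. Either choice costs $O(N)$ evaluations.

*Removing the largest eigenvalues.* Write $W=[W_0,W_1]$, where $W_0$ has $n_0$ columns. The Schur complement of the leading block $H_{00}$ in $H$ is $G'+\kappa I$, with

$$G'=W_1^T(I+W_0W_0^T/\kappa)^{-1}W_1 .$$

Apply (6.5) and (6.6) with $s=(m/n_0)^2$, noting that $\kappa\le sn_0$. This gives $\|G'\|\lesssim N^2$.

Given $W_0$, the matrix $G'$ is the Gram matrix of independent Gaussian vectors whose covariance has eigenvalues at most $\lambda_j$. So (6.5) and Lemma 6.1 apply to it too. Its leading $n_0\times n_0$ block is known. For $k\ge n_0$, a product with its leading $k\times k$ block $G'_{[k]}$ costs $O(k)$ evaluations.

*The levels.* Put

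$$L=\big\lceil\sqrt{\log N/\log\log N}\big\rceil,\qquad R=\big((m-n_0)/n_0\big)^{1/L},\qquad n_i=\lceil n_0R^i\rceil .$$

Let $\sigma_i=m^2/n_i$ for $i<L$, let $\sigma_L=\kappa$, and put $H_i=G'_{[n_i]}+\sigma_iI$. Then $1\le\sigma_i/\sigma_{i+1}\lesssim R$. We construct $F_i$ with $\|F_i^TH_iF_i-I\|\le\delta$, starting from $F_0=H_0^{-1/2}$.

Partition $G'_{[n_{i+1}]}$ after its first $n_i$ coordinates, and put $\Delta=G'_{22}-G'_{21}H_i^{-1}G'_{12}\ge0$. For $s=(m/n_i)^2$, (6.5) gives $4\,\mathsf{efd}_s\le n_i$. Hence (6.6) gives $\|\Delta\|\lesssim sn_{i+1}\lesssim R\sigma_i$. All our uses of (6.6) hold together with probability at least $1-N^{-2}$.

Choose $a=CR\sigma_i$, so that $a\ge2\max\{\|\Delta\|,\sigma_i\}$ on this event, and define

$$P=G'_{[n_{i+1}]}+\begin{pmatrix}\sigma_iI&0\\0&aI-\Delta\end{pmatrix},\qquad E=\begin{pmatrix}F_i&-a^{-1/2}F_iF_i^TG'_{12}\\0&a^{-1/2}I\end{pmatrix}.$$

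Then $H_{i+1}\le P\le CR^2H_{i+1}$, and

$$|Ev|_P^2=\big|F_iv_1+a^{-1/2}(H_i^{-1}-F_iF_i^T)G'_{12}v_2\big|^2_{H_i}+|v_2|^2.$$

Since $\|H_i^{-1/2}G'_{12}\|^2\le\|G'\|\lesssim N^2$, the error term inside the first norm has size $O(\delta N|v_2|)$. Thus $\frac12I\le E^TPE\le2I$, and the spectrum of $B=E^TH_{i+1}E$ lies in $[c/R^2,2]$. Chebyshev approximation of $x^{-1/2}$ gives a polynomial $p$ of degree $O(R\log N)$ with $|xp(x)^2-1|\le\delta$ on this interval. Set $F_{i+1}=E\,p(B)$.

Let $T_i$ be the cost of applying $F_i$ or $F_i^T$. Then $T_0=0$ and $T_{i+1}\le C(R\log N)(T_i+n_{i+1})$. Since $R\le N^{1/L}$,

$$T_L\le2LmR(C\log N)^L\le m\mathcal L .$$

*Reassembly.* Put

$$F=\begin{pmatrix}H_{00}^{-1/2}&-H_{00}^{-1}G_{01}F_L\\0&F_L\end{pmatrix}.$$

Applying $F$ or $F^T$ costs $T_L+O(m)$. We have $F^THF=\operatorname{diag}(I,F_L^TH_LF_L)$, which gives the first bound in (4.3). For $x=Fv$, the error $(FF^TH-I)x=F(F^THF-I)v$ involves only the second block $v_2$, and $F_Lv_2=x_2$. Its $H$-norm is at most $2\delta\|H_L\|^{1/2}|x|\le N^{-8}|x|$. ∎

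#### 6.4.4 Proof of Theorem 4.4

An event of probability $O(1/N)$ changes the squared error by $O(1/N)$. We discard boundedly many such events.

*Step 1: calibration.* Let $m\in\{n,N\}$ and $f(\kappa)=\mathbb E\operatorname{Tr}H^{-1}=(m-\mathbb E\vartheta)/\kappa$. On $[m/2,m]$ this function is decreasing and $(4/m)$-Lipschitz, and $f(m)\le1\le f(m/2)$.

Take a fresh ensemble and $\xi\sim N(0,I_m)$. Given the ensemble, $\xi^TH^{-1}\xi$ has variance at most $8/m$. By (4.3) and (6.8), $|F^T\xi|^2$ is within $7/\sqrt m$ of $f(\kappa)$ with probability at least $\frac34$.

Bisect down to an interval of length at most one, using at each step the median of $C\log N$ independent estimates. With probability $1-O(1/N)$ the result is calibrated. It is independent of $y$ and of all later ensembles. This step costs $O(N\mathcal L\log^2N)$.

*Step 2: the centred posterior.* We construct $\nu_0$, independent of $y$, with $\operatorname{dist}(\nu_0,\mu_0)^2\lesssim1/M$.

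Suppose first that $M\ge n$. Take $k=\lceil C(M/n)\log N\rceil$ independent ensembles of size $n$, and compute all their Gram matrices. This costs $O(N\log N)$. Set

$$\nu_0(\phi)=\sum_{i=1}^kZ_{X_i}(\phi)\Big/\sum_{i=1}^kZ_{X_i}(1).$$

The unknown normalization of $g_0$ cancels. The variables $Z_{X_i}(1)$ are nonnegative, with mean one and bounded second moment. So the denominator is below $k/2$ with probability at most $e^{-ck}\le1/N$. By Proposition 4.1, the squared error is $O(1/(kn)+1/N)=O(1/M)$.

Suppose now that $M<n$. Take one ensemble of size $n$ and a calibrated $\kappa$. We draw $b$ from the law proportional to $g_0(Xb)\,db$ by rejection. Propose $b=a/|a|$, where $a=H^{-1/2}\xi$. With $x=b^THb$, the proposal has density $(\det H)^{1/2}x^{-n/2}$. Accept with probability $(x/n)^{n/2}e^{(n-x)/2}\le1$. Accepted vectors have the required law, and the acceptance rate is

$$p(X)=\text{const}\cdot(\det H)^{1/2}Z_X(1), \tag{6.10}$$

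with a constant independent of $X$.

Let $\mathcal E$ be the event described after (6.8). On $\mathcal E$ we have $\operatorname{Tr}H^{-1}=1+O(n^{-1/2})$. By Chebyshev's inequality, $x=|\xi|^2/(\xi^TH^{-1}\xi)$ equals $n+O(\sqrt n)$ with probability at least $\frac12$. Hence $c\le p(X)\le1$ on $\mathcal E$.

By (6.10), $Z_X(1)$ varies by at most a universal factor on $\mathcal E$. Proposition 4.1 and the Paley–Zygmund inequality give $\mathbb P(Z_X(1)\ge\frac12)\ge c>\mathbb P(\mathcal E^c)$. Thus $Z_X(1)\ge c$ throughout $\mathcal E$, and

$$\mathbb E\big(Z_X(\phi)/Z_X(1)-\mu_0(\phi)\big)^2\lesssim1/n\le1/M .$$

Let $\nu_0$ be the empirical measure of $M$ accepted vectors $Xb$, allowing $C\log N$ proposals for each. This adds $O(1/M)$ to the squared error. We implement the proposals as $a=F\xi$. By (4.3), this changes the law of each by $O(N^{-9})$ in total variation. The cost is $O(Mn\mathcal L\log N)=O(N\mathcal L\log N)$.

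*Step 3: the shared sample.* Take a fresh ensemble of size $N$ and a calibrated $\kappa$. Put $H'=G+(N/400)I$, so that $H/400\le H'\le H$. Compute $w=W^TY$ with $2N$ evaluations. Given $X$ and $y$, the construction (4.2) needs only the independent vectors

$$b_0\sim N(H^{-1}w,\ H^{-1}H'H^{-1}),\qquad H^{-1}\xi\sim N(0,H^{-2}).$$

Let $F$ and $F'$ be the factors from Proposition 4.3 for $H$ and $H'$, and put $K=FF^T$. We use $K(w+H'F'\xi')$ and $K\xi$ in their place, with $\xi,\xi'$ independent standard Gaussians. By (4.3), for all $x$,

$$|Kx-H^{-1}x|_{H'}\le20N^{-10}|H^{-1}x|_{H'},\qquad|Kx-H^{-1}x|\le N^{-8}|H^{-1}x| .$$

Together with (4.3) for $F'$, this shows that both covariances are correct up to factors $1+O(N^{-8})$ in the semidefinite order. In the norm defined by the inverse covariance, the error in the mean is at most $20N^{-8}|H^{-1}w|$. As in (6.9), $\mathbb E|H^{-1}w|\le1$. The expected total variation error is therefore $O(1/N)$, so the conclusion of Proposition 4.2 holds for the implemented $u_*$. This step costs $O(N\mathcal L)$.

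*Step 4: combination.* Steps 2 and 3 use independent randomness. Return the image $\nu$ of $\nu_0$ under the map $v\mapsto M^{-1/2}u_*+(1-M^{-1})^{1/2}v$. For $|\phi|\le1$, put

$$\phi_u(v)=\phi\big(M^{-1/2}u+(1-M^{-1})^{1/2}v\big),\qquad\psi(u)=\mu_0(\phi_u)-\mu(\phi).$$

Then

$$\nu(\phi)-\mu(\phi)=(\nu_0-\mu_0)(\phi_{u_*})+\psi(u_*).$$

Since $\nu_0$ is independent of $(y,u_*)$, the first term has conditional mean square $O(1/M)$, uniformly in $\phi$. By (4.1), $\mu_*(\psi)=0$. Differentiating the Gaussian convolution gives $|\mathsf C^{1/2}\nabla\psi|^2\le1/(M-1)$. Proposition 4.2 bounds the second term, so $\mathbb E_y\operatorname{dist}(\nu,\mu)^2\lesssim1/M$.

The total budget is $O(N\mathcal L\log^2N)$, and $N\le2C_0D\log D$. This is at most $D\exp(C\sqrt{\log D\log\log D})$. ∎
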